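\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{A nearly uniformly most powerful gene-based test for exchangeable effects at stringent significance levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best gene-based test for a quantitative trait depends on the error density and on the number, signs and sizes of the genetic effects. We show that, at stringent significance levels, one test can match the best choice. Consider a linear model with an intercept, $n$ subjects, $p$ variants and an arbitrary centered genotype matrix. The errors are i.i.d., and their unknown density has a Gaussian component and exponential tails. The effects follow any exchangeable law under which the genetic shifts of all subjects are bounded with high probability. We construct a single permutation test of level $\alpha$. If $\log(1/\alpha)\gg\log^4p$, it asymptotically attains the power of the best permutation test of level $\alpha^{1+o(1)}$ that knows the error density and the unordered list of effects. If also $n\gg\{p\log(1/\alpha)\}^7$, the benchmark can be the Neyman--Pearson test. For some designs no test attains the latter benchmark when $\log(1/\alpha)$ is of order $\log p/\log\log p$. The proof shows that, apart from a few large effects and easily detected alternatives, the list of effects can be replaced by one with few distinct values. The results concern attainable power, and we do not give an efficient algorithm.
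\end{abstract}

\noindent\textbf{Keywords:} Linkage disequilibrium; Non-Gaussian errors; Permutation test; Power envelope; Rare variants.

\section{Introduction}

Testing a set of genetic variants jointly is a standard step in association studies. The Burden test (Li and Leal, 2008) is designed for effects of one sign. The Sequence Kernel Association Test (SKAT; Wu et al., 2011) is designed for many small effects of both signs, and higher criticism (Donoho and Jin, 2004; Barnett et al., 2017) for a few larger ones. Since the pattern of effects is unknown, practitioners combine several tests (Lee et al., 2012; Liu et al., 2019) or minimize the worst power loss over a working family of alternatives (Liu et al., 2022; Jiang and Wang, 2026).

Non-Gaussian errors add a second unknown. Liu and Wang (2025) transform the residuals by an estimate of $f'/f$, where $f$ is the error density. They show that the transformed Burden and SKAT statistics are locally most powerful. Their theory treats a fixed number of common variants with effects of order $n^{-1/2}$. Each statistic is optimal for its own kind of alternative, and rare variants are left for future work. For a variant with few carriers, a detectable effect need not be small, so the local expansion that produces $f'/f$ may not apply.

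The question behind this line of work is how much power must be lost by knowing neither the error density nor the genetic architecture. We show that the loss is asymptotically negligible at stringent levels. We assume exchangeable effects, bounded genetic shifts, and errors with a Gaussian component and exponential tails. Write $L=\log(1/\alpha)$ and $\ell=\log(epL)$. For every genotype matrix we construct one level-$\alpha$ permutation test that, except with small probability, rejects whenever any given permutation test of level $\alpha e^{-\Delta}$ does. Here
\[
\Delta=O\big(L^{1/3}\ell^{8/3}+\ell^4\big).
\]
The competitor may be built from the true error density and the true effect sizes. The price $\Delta$ does not depend on the sample size, the allele frequencies or the linkage disequilibrium (LD). It is $o(L)$ once $L\gg\log^4p$. We also show that the exponent $4$ cannot be lowered below $1$ for the Neyman--Pearson benchmark.

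Two bodies of theory are closest to this result. The first establishes the efficiency of a single test against many alternatives as $\alpha\to0$ (Hoeffding, 1965; Bahadur, 1967; Inglot et al., 2000), and was brought to variant sets by Liu et al.\ (2024). Applied to all $p$ coefficients, that reasoning pays a price of order $p$. The second shows that higher criticism and related tests adapt to unknown sparsity (Donoho and Jin, 2004; Hall and Jin, 2010; Ingster et al., 2010; Arias-Castro et al., 2011), and even to general sparse mixtures (Cai and Wu, 2014). Those results locate detection boundaries under conditions such as independence, decaying correlation or incoherence. We know of no earlier comparison with the power envelope, at a price polylogarithmic in $p$, that holds for every design, even with known Gaussian errors.

The main step is to compress the list of effects without changing the law of the data. For i.i.d.\ Gaussian mixtures this is done by moment matching (Ghosal and van der Vaart, 2001). Permutation mixtures have been compared with i.i.d.\ ones in sequence models (Greenshtein and Ritov, 2009; Han and Niles-Weed, 2024). An arbitrary design has no such product structure. We instead treat a few nearby effects as the roots of a polynomial and vary its constant term. Perturbing coefficients to reduce the number of distinct roots is familiar from the degree principle for symmetric polynomials (Timofte, 2003; Riener, 2012). Our contribution is to bound the total statistical cost of these moves, uniformly in the design.

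Section~\ref{s:back} gives the model and the benchmarks. Section~\ref{s:method} presents the test, its properties, a lower bound and an extension to covariates. Section~\ref{s:disc} discusses the limitations. All proofs are in the supplementary materials at the end.

\section{Background}\label{s:back}

\subsection{The model and notations}

Let $G$ be a real $n\times p$ matrix with centered columns $G_1,\dots,G_p$, where $n,p\ge2$. Nothing else is assumed about $G$. It may mix singletons with common variants, contain identical columns, or have $p>n$. The trait vector is
\begin{equation}\label{model}
y=a_0\mathbf 1+G\beta+\epsilon ,
\end{equation}
where $a_0$ is unknown and the errors $\epsilon_i$ are i.i.d.\ with unknown density $f$. We test $H_0:\beta=0$. Further covariates are treated in Section~\ref{s:ext}. We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\TV$ for total variation distance.

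\begin{condition}\label{c1}
The density $f$ belongs to $\cF(\sigma,K)$, the class of densities of $\sigma Z+U$, where $Z\sim N(0,1)$ is independent of $U$ and $Ee^{|U|/K}\le2$.
\end{condition}

The Gaussian part may represent measurement error or a polygenic background. The rest may be skewed, multimodal or discrete. Skew-normal laws and finite normal mixtures are examples.

\begin{condition}\label{c2}
Under the alternative, $\beta$ is independent of $\epsilon$ and its law is exchangeable.
\end{condition}

This covers i.i.d.\ effects from any distribution. It also covers any fixed list of effects assigned to the variants in random order. Known weights, for instance functions of allele frequency, can be absorbed in the columns of $G$.

\subsection{Power envelopes}

A test is a measurable function $\phi(y)\in[0,1]$. It is a \emph{permutation test of level $\alpha$} if, for every $y$, its average over the $n!$ rearrangements $\tau y$ of $y$ is at most $\alpha$. Such a test controls the type I error in finite samples for every exchangeable error law.

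Fix $a_0$, $f$ and the law of $\beta$. Let $\Pi_{\rm perm}(\alpha)$ be the largest power of a permutation test of level $\alpha$; the optimal test is due to Lehmann and Stein (1949). Let $\Pi(\alpha)\ge\Pi_{\rm perm}(\alpha)$ be the Neyman--Pearson power. This is the largest power subject only to $E_0\phi\le\alpha$, where $E_0$ refers to $\beta=0$ and the true $(a_0,f)$. Both envelopes are attained by tests that depend on the unknown alternative.

\section{The proposed method}\label{s:method}

\subsection{Why focus on stringent levels?}

Gene-based tests are run at very small levels because many genes are scanned. Combining $N$ tests by the Bonferroni rule replaces $L=\log(1/\alpha)$ by $L+\log N$. For a normal test statistic, the sample size needed to reach a given power is asymptotically proportional to $L$. In this sense the combination is free when $\log N=o(L)$. The task is therefore to find $e^{o(L)}$ tests that together serve every architecture and every error density.

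\subsection{A nearly uniformly most powerful test}

\begin{theorem}\label{t:main}
Fix $\sigma,K,B>0$ and $\eta\in(0,1)$. There is a constant $C=C(\sigma,K,B,\eta)$ with the following property. For any $G$ as above and any $\alpha\in(0,1/e]$, put
\[
L=\log(1/\alpha),\qquad \ell=\log(epL),\qquad \Delta=C\big(L^{1/3}\ell^{8/3}+\ell^4\big).
\]
There is a permutation test $\phi^*$ of level $\alpha$, depending only on $(G,\alpha,\sigma,K,B,\eta)$, such that under every alternative \eqref{model} satisfying Conditions~\ref{c1} and~\ref{c2},
\begin{equation}\label{main}
E\{\phi(1-\phi^*)\}\le\eta+P(|G\beta|_\infty>B).
\end{equation}
This holds

(a) for every permutation test $\phi$ of level $\alpha e^{-\Delta}$;

(b) for every test $\phi$ with $E_0\phi\le\alpha e^{-\Delta}$, provided that $n\ge C(pL)^7$.
\end{theorem}

The left side of \eqref{main} is the probability that the competitor makes a discovery which $\phi^*$ misses. In particular it bounds the difference in power. The last term is the probability that the gene shifts some subject's trait by more than $B$.

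\begin{corollary}\label{cor}
Consider any sequence of designs and levels with $L/\log^4p\to\infty$. There are level-$\alpha$ permutation tests $\phi^*$ such that, for all fixed $c,\sigma,K,B>0$,
\[
E\phi^*\ \ge\ \Pi_{\rm perm}(\alpha^{1+c})-P(|G\beta|_\infty>B)-o(1),
\]
uniformly over alternatives satisfying Conditions~\ref{c1} and~\ref{c2}. If also $n/(pL)^7\to\infty$, the tests can be chosen so that this holds with $\Pi$ in place of $\Pi_{\rm perm}$.
\end{corollary}

For example, both requirements hold when $\alpha$ is a fixed negative power of $n$ and $\log p=o(\log^{1/4}n)$.

\begin{remark}
Condition~\ref{c2} allows a fixed list of effects in random order. The competitor may therefore know the number of causal variants and the sign and size of every effect. It is denied only the knowledge of which variant carries which effect.
\end{remark}

\subsection{The proposed test statistics}\label{s:test}

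We describe the test for $\sigma=1$ and $a_0=0$. The general case is reduced to this one in Section~S4. The test has a screening part and a likelihood part.

The screening part looks for a strong association with a few columns. Let $J$ be a large integer depending only on $\eta$, and set
\[
r=\lceil L^{1/3}\ell^{5/3}\rceil,\qquad s=\lceil48Jr/\eta\rceil,\qquad
\Lambda=\log\frac{2(p+1)^{s+1}5^{s+2}}{\alpha\eta}.
\]
For a set $S$ of variants, let $V_S$ be the span of $\{G_j:j\in S\}$ and $\sum_{j\le p}G_j$. Define the seminorm
\[
\|y\|_*=\max_{|S|\le s+1}\ \sup_{0\ne v\in V_S}\frac{|v^\top y|}{\sqrt\Lambda\,|v|+\Lambda|v|_\infty}.
\]
Call $y$ \emph{tame} if $n^{-1}\sum_ie^{|y_i-\bar y|/A}\le A$. The screening test rejects when $y$ is tame and $\|y\|_*>u$. The constants $A$ and $u$ are chosen in Lemma~\ref{l:screen}.

For a density $g$ and a probability measure $\nu$ on $\R^n$, define
\begin{equation}\label{LR}
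R_{g,\nu}(y)=\int\prod_{i=1}^n\frac{g(y_i-x_i)}{g(y_i)}\,\nu(dx),\qquad
\bar R_{g,\nu}(y)=\frac1{n!}\sum_\tau R_{g,\nu}(\tau y).
\end{equation}
For small $x$, the logarithm of the product is approximately $-\sum_ix_i(g'/g)(y_i)$. Thus \eqref{LR} extends the transformation of Liu and Wang (2025) to effects that are not small.

We use a finite set $\cG$ of densities, given by Lemma~\ref{l:bracket}, and a finite set $\cD$ of measures, given by Theorem~\ref{t:cover} below. Put $\alpha_1=\alpha/(2|\cG||\cD|)$. The test $\phi^*$ rejects if the screening test rejects or if
\begin{equation}\label{reject}
R_{g,\nu}(y)\ge\bar R_{g,\nu}(y)/\alpha_1\quad\text{for some }(g,\nu)\in\cG\times\cD.
\end{equation}
By Markov's inequality, each comparison in \eqref{reject} is a permutation test of level $\alpha_1$.

\subsection{A small dictionary of genetic architectures}

The bounded genetic shifts that are liable to escape screening form the convex set
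\[
\cK=\{x\in\mathrm{span}(G):\ |x|_\infty\le B,\ \|x\|_*\le2u\}.
\]
For probability measures on $\R^n$, let $\dist(\mu,\nu)=\TV(\mu*\gamma,\nu*\gamma)$, where $\gamma=N(0,I_n)$. Under Condition~\ref{c1} with $\sigma=1$, this bounds the distance between the corresponding laws of $y$, whatever $f$ is.

\begin{theorem}\label{t:cover}
Fix $B,u>0$ and $\eta\in(0,1/2]$. There is a constant $C=C(B,u,\eta)$ such that, for every $G$ and $\alpha\le1/e$, there is a set $\cD$ of probability measures on
\[
\cX=\{x\in\R^n:\ \mathbf 1^\top x=0,\ |x|_\infty\le B,\ |x|\le D\},\qquad D=Cp\Lambda,
\]
with $\log|\cD|\le C(L^{1/3}\ell^{8/3}+\ell^4)$ and the following property. Let $\beta$ be a uniformly random rearrangement of any $b\in\R^p$. Then the law of $G\beta$ is a finite mixture whose components $\mu$, apart from some of total weight at most $\eta$, satisfy one of the following:

(i) $\mu(\cK)\le\eta$;

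(ii) $\dist(\mu,\nu)\le3\eta+\mu(|x|_\infty>B)$ for some $\nu\in\cD$.
\end{theorem}

Components of the first kind are found by screening. Those of the second kind are represented in the dictionary, which does not depend on $b$ or $f$.

\subsection{Limits of uniform optimality}

Some growth of $L$ with $p$ is needed, even when the errors are known to be Gaussian.

\begin{theorem}\label{t:lower}
For every $\kappa>0$ there are $c>0$ and a sequence of centered $0/1$ genotype matrices and levels with
\[
p\to\infty,\qquad L\sim\kappa\log p/\log\log p,\qquad n/(pL)^7\to\infty,
\]
for which the following holds when $a_0=0$ and the errors are $N(0,1)$. For each design there is a finite family of exchangeable laws of $\beta$. Uniformly over the family, $|G\beta|_\infty\to0$ in probability and $\Pi(\alpha^{1+c})\to1$. Yet for every sequence of tests with $E_0\phi\le\alpha$, the smallest power over the family tends to zero.
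\end{theorem}

\begin{remark}\label{r:gauss}
The Gaussian component cannot simply be dropped. Section~S5 shows that no price independent of $\sigma$ works in Theorem~\ref{t:main}(b). For an error law with exponential tails but no Gaussian component, one may add independent $N(0,\sigma^2)$ noise to the trait. Theorem~\ref{t:main} then applies for any fixed $\sigma>0$, but only to competitors that use the perturbed trait.
\end{remark}

\subsection{Extensions}\label{s:ext}

With general covariates, permutation tests are no longer exact. The dictionary still applies, at a price that now involves $n$. Let $y=\mathbf Z\theta+G\beta+\epsilon$, where the matrix $\mathbf Z$ includes the intercept. Let $\tilde y$ and $\tilde G$ be the residuals of $y$ and $G$ after regression on $\mathbf Z$. A \emph{residual test of level $\alpha$} is a function of $\tilde y$ whose null rejection probability is at most $\alpha$ for every $f\in\cF(\sigma,K)$.

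\begin{theorem}\label{t:cov}
Use the notation of Theorem~\ref{t:main}, with a possibly larger $C$. For all $\mathbf Z$ and $G$ there is a residual test $\phi^*$ of level $\alpha$ such that, under Conditions~\ref{c1} and~\ref{c2},
\[
E\phi^*\ge E\phi-\eta-2P(|\tilde G\beta|_\infty>B)
\]
for every residual test $\phi$ of level $\alpha\exp(-\Delta-C\log^3n)$.
\end{theorem}

\section{Discussion}\label{s:disc}

Under Conditions~\ref{c1} and~\ref{c2}, with bounded genetic shifts and $L\gg\log^4p$, there is asymptotically no need to choose among gene-based tests or among transformations. One test serves every architecture, for rare and common variants in any LD. Its type I error control needs only exchangeable errors, since the other assumptions are used only for power.

The construction is not a practical algorithm. The statistics \eqref{LR} are high-dimensional integrals and the constants are large, so we make no numerical claim at $\alpha=2.5\times10^{-6}$. The theorem gives a benchmark against which fast procedures can be judged.

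Several questions remain. The critical growth of $L$ lies between $\log p/\log\log p$ and $\log^4p$, and we have not closed this gap. Errors with polynomial or lognormal tails and related subjects are not covered. We also do not know whether the term $\log^3n$ in Theorem~\ref{t:cov} is needed.

\section*{Supplementary materials}

In Sections S1--S4 we rescale so that $\sigma=1$. We may assume $K,B\ge1$ and $\eta\le1/2$ there, and Section~S2 does not use $B\ge1$. Constants $C$, and those implied by $O(\cdot)$, depend only on $(K,B,\eta)$, or on $(B,u,\eta)$ in Section~S2. From the definitions,
\begin{equation}\label{Lam}
\Lambda\le L+Cr\ell\le C(L+\ell^4),\qquad \log(p\Lambda)\le C\ell .
\end{equation}

\subsection*{S1. The screening test}

For $v,z\in\R^n$ and a uniform permutation $\tau$,
\begin{equation}\label{NA}
E\exp\Big(\sum_iv_iz_{\tau(i)}\Big)\le\prod_{i=1}^n\Big(\frac1n\sum_{k=1}^ne^{2v_iz_k}\Big)^{1/2}.
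\end{equation}
To see this, separate the positive and negative $v_i$ by the Cauchy--Schwarz inequality. The variables $z_{\tau(i)}$ are negatively associated (Joag-Dev and Proschan, 1983). Hence the mean of a product of nonnegative functions of them, all increasing or all decreasing, is at most the product of the means.

\begin{lemma}\label{l:screen}
The constants $A$ and $u$ can be chosen, depending only on $(K,B,\eta)$, so that the following hold.

(a) The screening test is a permutation test of level $\alpha\eta$.

(b) For $f\in\cF(1,K)$, with probability at least $1-2\eta$ over $\epsilon$, it rejects $x+\epsilon$ for every $x\in\mathrm{span}(G)\setminus\cK$ with $|x|_\infty\le B$.
\end{lemma}

\begin{proof}
By Markov's inequality, $n^{-1}\sum_ie^{|\epsilon_i|/K}\le C$ with probability at least $1-\eta$. On this event $|\bar\epsilon|\le C$ by Jensen's inequality. So $A$ can be chosen such that, on this event, $x+\epsilon$ is tame whenever $|x|_\infty\le B$.

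Let $y$ be tame, and let $v\in V_S$ satisfy $\sqrt\Lambda|v|+\Lambda|v|_\infty=1$. Since $v$ is centered, we may replace $y$ by $z=y-\bar y\mathbf 1$. Put $t=\Lambda/(4A)$. By \eqref{NA}, tameness and the bound $e^w\le1+w+w^2e^{|w|}$,
\[
E\exp(\pm t\,v^\top\tau y)\le\exp(Ct^2|v|^2)\le e^{C\Lambda}.
\]
Hence $P(|v^\top\tau y|>u/2)\le2e^{-\Lambda}$ for a constant $u$. The unit sphere of $V_S$ in the norm $\sqrt\Lambda|v|+\Lambda|v|_\infty$ has a $1/2$-net of at most $5^{s+2}$ points. There are at most $(p+1)^{s+1}$ sets $S$. A union bound gives $P(\|\tau y\|_*>u)\le\alpha\eta$, which proves (a).

The errors are exchangeable, so (a) gives $P(\epsilon\text{ is tame},\ \|\epsilon\|_*>u)\le\eta$. Thus with probability at least $1-2\eta$, all the vectors $x+\epsilon$ in (b) are tame and $\|\epsilon\|_*\le u$. Each such $x$ has $\|x\|_*>2u$, so $\|x+\epsilon\|_*>u$.
\end{proof}

\subsection*{S2. Proof of Theorem~\ref{t:cover}}

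The following lemma bounds the cost of one move of the effects.

\begin{lemma}\label{l:move}
Let $M\ge2$ and $h=1/(6\sqrt M)$, and let $v_1,\dots,v_M\in\R^n$ have norms at most one. For $z\in[-1,1]^M$, let $\rho_z$ be the law of $h\sum_jz_{\tau(j)}v_j$, with $\tau$ a uniform permutation. Suppose that $z,z'\in[-1,1]^M$ and $a>0$ satisfy the polynomial identity $\prod_i(w-z_i')=\prod_i(w-z_i)-a$. Then
\[
\sum_i(z_i')^M-\sum_iz_i^M=Ma\qquad\text{and}\qquad\dist(\rho_z,\rho_{z'})\le e^{-M}Ma .
\]
\end{lemma}

\begin{proof}
The first claim is Newton's identity for the $M$th power sum. For a Borel set $E$, put $F(z)=(\rho_z*\gamma)(E)$. This extends to a symmetric entire function on $\mathbb C^M$. The standard normal density shifted by a complex vector $x$ has $L^1$ norm $\exp(|\mathrm{Im}\,x|^2/2)$. Hence
\[
|F|\le\exp\{(6hM)^2/2\}=e^{M/2}\quad\text{on the polydisc of radius }6 .
\]
For $\zeta\in\mathbb C$, let $\tilde F(\zeta)$ be the value of $F$ at the roots of $\prod_i(w-z_i)-\zeta$. By symmetry it is well defined and continuous. It is holomorphic off the finitely many $\zeta$ that give a multiple root, and is therefore entire. For $|\zeta|\le5^M$ all the roots have modulus at most $6$. Setting $w=0$ in the identity shows that $a\le2$. The Schwarz lemma now gives
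\[
|F(z')-F(z)|=|\tilde F(a)-\tilde F(0)|\le2e^{M/2}5^{-M}a\le e^{-M}Ma .\qedhere
\]
\end{proof}

We also use Kleitman's theorem (Kleitman, 1970; see Bollob\'as, 1986, Chapter~4, for normed spaces). If $k$ vectors in a normed space have norm greater than one, then a set of diameter at most one contains at most $\binom{k}{\lfloor k/2\rfloor}\le2^k/\sqrt k$ of their $2^k$ subset sums.

\medskip\noindent\textbf{Step 1: centering and strong pairs.}
If $v\in V_S\cap2\cK$ and $|S|\le s+1$, the definition of $\|v\|_*$ gives $|v|^2\le4u(\sqrt\Lambda|v|+2B\Lambda)$. Hence
\begin{equation}\label{W0}
|v|\le W_0:=C\sqrt\Lambda\qquad\text{for all such }v.
\end{equation}
Put $W=3W_0/\sqrt r$.

Let $\varrho_j$ be the smallest radius of a closed ball around $G_j$ that contains more than $p/2$ columns. Let $G_*$ be a column that minimizes $\varrho_j$, and put $H_j=G_j-G_*$ and $w_j=|H_j|$. Any two of these balls intersect, so $w_j\le2\varrho_j$. Thus for each $j$, at least $p/2$ indices $j'$ satisfy $|G_j-G_{j'}|\ge w_j/2$.

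Let $b_*$ be a median of $b$, and put $c_i=b_i-b_*$. For each $i$, at least $p/2$ indices $i'$ satisfy $|c_i-c_{i'}|\ge|c_i|$. Relabel so that $|c_1|\ge\dots\ge|c_p|$ and $w_1\ge\dots\ge w_p$. With $\tau$ uniform,
\begin{equation}\label{decomp}
X:=G\beta=b_*\sum_jG_j+\Big(\sum_ic_i\Big)G_*+\sum_jc_{\tau(j)}H_j .
\end{equation}
Call $(i,j)$ \emph{strong} if $|c_i|w_j>W$. Let $m\le p$ be the number of strong pairs divided by $p$.

\medskip\noindent\textbf{Step 2: if $m\ge24Jr$, the whole law satisfies (i).}
Generate $\tau$ by listing the effects and the columns in independent uniform orders $i_1,\dots,i_p$ and $j_1,\dots,j_p$, and matching $i_k$ with $j_k$. For $k\le p/2$, exchanging $i_{2k-1}$ and $i_{2k}$ changes $X$, up to sign, by
\[
v_k=(c_{i_{2k-1}}-c_{i_{2k}})(G_{j_{2k-1}}-G_{j_{2k}}).
\]
Let $T$ count the $k$ with $|v_k|>W/2$. By Step~1, each $k$ is counted with probability $q\ge m/(4p)$. Hence $ET\ge m/12\ge2Jr$. Two given indices are both counted with probability at most
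\[
q^2\Big\{\frac{p(p-1)}{(p-2)(p-3)}\Big\}^2 .
\]
Since $p\ge24J$, Chebyshev's inequality gives $P(T<Jr)\le C_0/J$. In this step $C_0$ denotes absolute constants.

Suppose $T\ge Jr$, and form $J$ disjoint groups of $r$ counted indices. Performing the exchanges by independent fair coins preserves the law of $\tau$. Write the random sign of each grouped index $k$ as $\zeta_t\xi_k$, where $t$ is its group and all the $\zeta_t$ and $\xi_k$ are independent fair signs. Then
\[
X=x+\frac12\sum_{t=1}^J\zeta_tY_t,\qquad Y_t=\sum_{k\text{ in group }t}\xi_kv_k,
\]
where $x$ does not depend on these signs.

We have $E|Y_t|^2>rW^2/4$ and $E|Y_t|^4\le3(E|Y_t|^2)^2$. By the Paley--Zygmund inequality, $|Y_t|^2\ge rW^2/8>W_0^2$ with probability at least $1/12$, independently over $t$. So at least $J/24$ groups have this property, except with probability $C_0/J$. Each $Y_t$ is a combination of at most $2r\le s$ columns, so by \eqref{W0} these groups have $Y_t\notin2\cK$.

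Apply Kleitman's theorem to their signs $\zeta_t$, using the norm on $\mathrm{span}(G)$ with unit ball $2\cK$. In this norm $\cK$ has diameter at most one. We obtain
\[
P(X\in\cK)\le C_0/J+\sqrt{24/J},
\]
and we fix $J$ so that the right side is at most $\eta$.

\medskip\noindent\textbf{Step 3: the components when $m<24Jr$.}
For $0\le t\le\log_2p$, let \emph{class} $t$ consist of the indices $i\le p$ with $2^t\le i<2^{t+1}$. Let $k_t=\#\{j:|c_{2^t}|w_j>W\}$. Call $(i,j)$ \emph{flagged} if $j\le k_t$, where $t$ is the class of $i$. Every strong pair is flagged.

For a fixed column, the strong indices form an initial segment. The flagged indices form an initial segment at most twice as long. Hence $\tau$ uses at most $2m$ flagged pairs on average, and it uses more than $s$ with probability at most $\eta$.

Define the components by conditioning on the set of flagged pairs that $\tau$ uses. Discard those with more than $s$ such pairs. In a remaining component $\mu$, let $S$ be the set of columns in these pairs. By \eqref{decomp},
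\begin{equation}\label{piece}
X=x_0+\sum_{j\notin S}c_{\tau(j)}H_j .
\end{equation}
Here $x_0$ is a fixed vector in $V_{S\cup\{*\}}$. The map $\tau$ is uniform over the bijections between the remaining columns and indices that use no flagged pair. Each summand has norm at most $W$.

If $\mu(\cK)=0$, then (i) holds. Otherwise some $x\in\cK$ has $|x-x_0|\le pW$. Then $|x_0|_\infty\le B+pW$, and
\[
|x_0|(|x_0|-pW)\le x_0^\top x\le2u\{\sqrt\Lambda|x_0|+\Lambda(B+pW)\}.
\]
It follows that $|x_0|+pW\le D=Cp\Lambda$. So $|X|\le D$ throughout the component, and $\mu(\cX^c)=\mu(|x|_\infty>B)$. It remains to prove (ii) for these components.

\medskip\noindent\textbf{Step 4: compression.}
Keep $x_0$, $S$, the classes and the numbers $k_t$ fixed, and allow the values $c_i$ in \eqref{piece} to vary. Let $\omega_t=w_{k_t+1}$, with $\omega_t=0$ if $k_t=p$. If $\omega_t=0$, the values in class $t$ play no role. Otherwise the rescaled values $\omega_tc_i$ in that class lie in $[-W,W]$.

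Put $M=\lceil\log(4p/\eta)\rceil$ and $h=1/(6\sqrt M)$. Cover $[-W,W]$ by $\lceil W/h\rceil$ consecutive intervals of length $2h$, and assign each rescaled value to an interval containing it. A \emph{cell} is the set of remaining indices with a given class and interval. Write $\omega_tc_i$ as the midpoint of its interval plus $hz_i$, where $z_i\in[-1,1]$. Let $\mu_z$ be the law \eqref{piece} as a function of these coordinates. Let $z^0$ be their true value, and put $\Phi(z)=\sum_iz_i^M$.

The set
\[
\mathcal Z=\big\{z:\ |z|_\infty\le1,\ \ \dist(\mu_{z^0},\mu_z)\le e^{-M}\{\Phi(z)-\Phi(z^0)\}\big\}
\]
is compact and contains $z^0$. Let $z$ maximize $\Phi$ on $\mathcal Z$. We claim that $z$ takes at most $M+1$ distinct values in each cell.

If not, some cell has $M$ indices with distinct values in $(-1,1)$. Subtract a small $a>0$ from the monic polynomial with these roots. The new roots are still real and lie in $(-1,1)$. Let $z'$ be the result of substituting them in $z$.

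Now condition on the columns assigned to all other indices. Flags depend on an index only through its class $t$, so the $M$ chosen indices are permuted uniformly over the $M$ columns left. These columns satisfy $|H_j/\omega_t|\le1$, and the common midpoint contributes a fixed shift. Lemma~\ref{l:move} and convexity of total variation give
\[
\dist(\mu_z,\mu_{z'})\le e^{-M}\{\Phi(z')-\Phi(z)\},\qquad\Phi(z')>\Phi(z).
\]
By the triangle inequality $z'\in\mathcal Z$, which contradicts maximality. This proves the claim. Since $z\in\mathcal Z$, we also have $\dist(\mu,\mu_z)\le2pe^{-M}\le\eta/2$.

\medskip\noindent\textbf{Step 5: counting.}
Round the rescaled values to multiples of $\eta/(4p)$. Round $x_0$ to a fixed $(\eta/4)$-net of the ball of radius $D$ in $V_{S\cup\{*\}}$. This moves $X$ by at most $\eta/2$, so the resulting law $\mu'$ has $\dist(\mu,\mu')\le\eta$.

The law $\mu'$ is determined by $S$, the rounded $x_0$, the numbers $k_t$, and at most $M+1$ rounded values with their multiplicities in each cell. There are at most $C\ell(W\sqrt\ell+1)$ cells. By \eqref{Lam}, $W\le C(L/r+\ell)^{1/2}$, and each value with its multiplicity has at most $e^{C\ell}$ possibilities. The logarithm of the number of possible laws $\mu'$ is therefore at most
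\[
Cs\ell+C\ell^2+C(L/r+\ell)^{1/2}\ell^{7/2}\le C\big(L^{1/3}\ell^{8/3}+\ell^4\big).
\]

For each possible $\mu'$, choose a probability measure $\nu$ on $\cX$ whose distance from $\mu'$ is within $\eta$ of the infimum. Let $\cD$ consist of these measures. Moving the mass of $\mu$ outside $\cX$ to the origin shows that the infimum is at most $\eta+\mu(\cX^c)$. Hence $\dist(\mu,\nu)\le3\eta+\mu(\cX^c)$, which is (ii). \qed

\subsection*{S3. The unknown error density}

Let $f_0$ be the standard normal density. By a \emph{normal mixture} we mean the convolution of $f_0$ with a probability measure. The next lemma is a standard use of moment matching, as in Ghosal and van der Vaart (2001).

\begin{lemma}\label{l:bracket}
For $\delta\in(0,1/2)$ there is a set $\cG$ of normal mixtures with $\log|\cG|\le C\log^3(1/\delta)$ such that every $f\in\cF(1,K)$ satisfies $f\le(1+\delta)g$ for some $g\in\cG$.
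\end{lemma}

\begin{proof}
Let $\delta_1=(\delta/C_1)^2$ for a large constant $C_1$, and put $k=\lceil C\log(1/\delta_1)\rceil$. Move the mass of $U$ outside $[-k,k]$ to zero. On each unit interval, Carath\'eodory's theorem replaces the mixing law by $k+1$ atoms with the same moments of orders $0,\dots,k$. Round the atoms and weights to a grid of mesh $\delta_1/(Ck^2)$, keeping total mass one.

By the tail bound on $U$, Taylor's theorem and $|f_0^{(j)}|\le\sqrt{j!}$, the resulting mixture $g_1$ satisfies $\sup|f-g_1|\le\delta_1$. There are at most $e^{Ck^3}$ possible $g_1$.

Every $f\in\cF(1,K)$ obeys $f(y)\le Ce^{-|y|/K}$. Let $g_2$ be the convolution of $f_0$ with the Laplace law of scale $2K$, so that $e^{-|y|/(2K)}\le Cg_2(y)$. For $C_1$ large,
\[
f-g_1\le\min(\delta_1,f)\le\sqrt{\delta_1f}\le\delta g_2 .
\]
Take $g=(g_1+\delta g_2)/(1+\delta)$.
\end{proof}

The following lemma shows that $\delta$ need not shrink with $n$. Write $E_\nu$ for expectation when $y=x+\epsilon$ and $x\sim\nu$.

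\begin{lemma}\label{l:plug}
Let $\delta=(C_2D)^{-28}$ for a sufficiently large constant $C_2$. Let $f$ and $g$ be normal mixtures with $f\le(1+\delta)g$, and let the errors have density $f$. For every probability measure $\nu$ on $\cX$:

(a) $E_0|R_{f,\nu}-R_{g,\nu}|\le\eta$;

(b) $E_\nu\bar R_{g,\nu}\le4$ if $n\ge CD^6$.
\end{lemma}

\begin{proof}
For $q>1$ the function $|v|^q/w^{q-1}$ is jointly convex. Hence every normal mixture $\tilde g$ satisfies, for $|t|\le B$, $k\le2$ and $q\in\{2,3,8\}$,
\begin{equation}\label{mix}
\int\frac{|\tilde g^{(k)}(y-t)|^q}{\tilde g(y)^{q-1}}\,dy\le\int\frac{|f_0^{(k)}(y-t)|^q}{f_0(y)^{q-1}}\,dy\le C .
\end{equation}
Put $a_t(y)=f(y-t)/f(y)$ and $b_t(y)=g(y-t)/g(y)$, and let $\|\cdot\|_q$ be the norm of $L^q(f)$. By \eqref{mix} and $f\le2g$, the functions $a_t$, $b_t$ and their first two $t$-derivatives are bounded in $L^8(f)$. Also $\|1/a_t\|_2\le C$.

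(a) The function $e=f/g-1$ satisfies $|e|\le1$ and $\int|e|g\le2\delta$. By the Cauchy--Schwarz inequality and \eqref{mix},
\begin{equation}\label{small}
\int|e(y)g^{(k)}(y-t)|\,dy\le C\sqrt\delta\qquad(k\le2,\ |t|\le B).
\end{equation}
It follows that
\[
m(t):=\int b_tf=1+\int e(y)g(y-t)\,dy=1+\lambda t+O(\sqrt\delta\,t^2),\qquad|\lambda|\le C\sqrt\delta .
\]
Let $d_t=a_t-b_t$. By \eqref{small}, $\|d_t\|_1\le2\delta+C\sqrt\delta$. H\"older's inequality then gives
\[
\|d_t\|_4\le\|d_t\|_1^{1/7}\|d_t\|_8^{6/7}\le C\delta^{1/14}.
\]
Since $\|\partial_t^2d_t\|_4\le C$, Taylor's formula with step $\delta^{1/28}$ gives $\|\partial_td_t\|_4\le C\delta^{1/28}$. As $d_0=0$,
\[
\|\sqrt{a_t}-\sqrt{b_t}\|_2^2\le\|d_t\|_4^2\,\|1/a_t\|_2\le C\delta^{1/14}t^2 .
\]
Expanding the square shows that $\int\sqrt{a_tb_t}\,f=1+\lambda t/2+O(\delta^{1/14}t^2)$.

First let $\nu$ be the point mass at $x\in\cX$. Multiply these expansions over the coordinates of $x$. The linear terms cancel because $\sum_ix_i=0$. So both $E_0R_{g,\nu}$ and $E_0(R_{f,\nu}R_{g,\nu})^{1/2}$ equal $\exp\{O(\delta^{1/14}D^2)\}$. Hence
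\[
E_0\big(R_{f,\nu}^{1/2}-R_{g,\nu}^{1/2}\big)^2\le C\delta^{1/14}D^2,\qquad E_0|R_{f,\nu}-R_{g,\nu}|\le C\delta^{1/28}D\le\eta .
\]
General $\nu$ follows by convexity.

(b) Put $\Gamma(t,t')=\int a_tb_{t'}f$. Then $E_\nu\bar R_{g,\nu}$ is an average, over $x,x'\in\cX$, of $E\prod_i\Gamma(x_i,x'_{\tau(i)})$ with $\tau$ uniform. Taylor's formula in $L^2(f)$ gives
\[
\Gamma(t,t')=m(t')+\int(a_t-1)(b_{t'}-1)f=m(t')+\lambda'tt'+O(|t|t'^2+t^2|t'|),
\]
where $|\lambda'|\le C$. We use $\Gamma\le e^{\Gamma-1}$, the bound $\sum_i\{m(x_i')-1\}\le1/2$, and the Cauchy--Schwarz inequality. This yields
\[
E\prod_i\Gamma(x_i,x'_{\tau(i)})\le e^{1/2}\Big\{E\exp\Big(2\lambda'\sum_ix_ix'_{\tau(i)}\Big)\Big\}^{1/2}\Big\{E\prod_i(1+h_{i,\tau(i)})\Big\}^{1/2},
\]
where $0\le h_{ij}\le C(|x_i|x_j'^2+x_i^2|x_j'|)$.

The first expectation is at most $\exp(CD^4/n)$ by \eqref{NA}, since $x'$ is centered and both vectors have bounded entries. For the second, put $\Sigma=\sum_{i,j}h_{ij}\le C\sqrt nD^3$. Expanding the product and using $n!/(n-k)!\ge(n/e)^k$ gives
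\[
E\prod_i(1+h_{i,\tau(i)})\le\sum_{k=0}^n\frac{\Sigma^k(n-k)!}{k!\,n!}\le\exp(CD^3/\sqrt n).
\]
For $n\ge CD^6$ the total is at most $4$.
\end{proof}

\subsection*{S4. Proofs of Theorem~\ref{t:main}, Corollary~\ref{cor} and Theorem~\ref{t:cov}}

\begin{proof}[Proof of Theorem~\ref{t:main}]
First let $a_0=0$. Take $\cD$ from Theorem~\ref{t:cover}, and take $\cG$ from Lemma~\ref{l:bracket} with the $\delta$ of Lemma~\ref{l:plug}. By \eqref{Lam}, $\log|\cG|\le C\ell^3$. The test of Section~\ref{s:test} has level at most $\alpha\eta+\alpha/2\le\alpha$. Choose the constant in $\Delta$ so that $\alpha':=\alpha e^{-\Delta}\le\eta^2\alpha_1$.

Fix $f$ and $\nu\in\cD$, and choose $g\in\cG$ with $f\le(1+\delta)g$. Under $E_\nu$ the data have density $R_{f,\nu}$ relative to the null law. When $\phi^*$ accepts, $R_{g,\nu}<\bar R_{g,\nu}/\alpha_1$.

In case (a), we use Lemma~\ref{l:plug}(a) and the permutation invariance of $\bar R_{g,\nu}$ to get
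\[
E_\nu\{\phi(1-\phi^*)\}\le\eta+\frac{E_0(\phi\bar R_{g,\nu})}{\alpha_1}\le\eta+\frac{\alpha'}{\alpha_1}E_0R_{g,\nu}\le2\eta .
\]
In case (b), $n\ge C(pL)^7$ implies the sample size condition of Lemma~\ref{l:plug}(b), by \eqref{Lam}. So $\bar R_{g,\nu}>4/\eta$ has probability at most $\eta$, and
\[
E_\nu\{\phi(1-\phi^*)\}\le2\eta+\frac{4E_0\phi}{\eta\alpha_1}\le6\eta .
\]

Now condition on the unordered list of effects, and decompose the law of $G\beta$ by Theorem~\ref{t:cover}. For a component $\mu$, put $\xi=\mu(|x|_\infty>B)$. In case (i), Lemma~\ref{l:screen}(b) shows that $\phi^*$ accepts with probability at most $3\eta+\xi$. In case (ii), the mean of $\phi(1-\phi^*)$ is at most $6\eta+3\eta+\xi$. Averaging over components and lists gives
\[
E\{\phi(1-\phi^*)\}\le10\eta+P(|G\beta|_\infty>B).
\]

For a general intercept, choose an integer constant $N$ such that $P(|\bar\epsilon|>N-1)\le\eta$ for all $f\in\cF(1,K)$. Build the test above for the class $\cF(1,2K+3)$ at level $\alpha/(2N+1)$. Reject if it rejects $y-k\mathbf 1$ for some integer $k$ with $|k-\bar y|\le N$. This set of integers is invariant under permutations, so the result is a permutation test of level $\alpha$.

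With probability at least $1-\eta$ the set contains $k=\lfloor a_0\rfloor$. For this $k$, the errors $\epsilon_i+a_0-k$ have a density in $\cF(1,2K+3)$. So \eqref{main} holds with $11\eta$ in place of $\eta$ and a larger $C$. Finally, replace $\eta$ by $\eta/11$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The hypothesis gives $\ell^4=o(L)$. Apply Theorem~\ref{t:main} with $(\sigma,K,B,\eta)=(1/k,k,k,1/k)$. Let $k\to\infty$ so slowly that $\Delta=o(L)$ and, for the second claim, that $n\ge C(pL)^7$. Each fixed class $\cF(\sigma,K)$ is contained in $\cF(1/k,k)$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cov}]
Define $\|\cdot\|_*$ from $\tilde G$, so that it depends on $y$ only through $\tilde y$. Repeat the proof of Lemma~\ref{l:screen}(a), using independence in place of \eqref{NA}. For a suitable $u$ this gives $P(\|\epsilon\|_*>u)\le\alpha\eta$ for all $f\in\cF(1,K)$. Screen by rejecting when $\|y\|_*>u$.

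Take $\cD$ from Theorem~\ref{t:cover}, and take $\cG$ from Lemma~\ref{l:bracket} with $\delta=\eta/n$. Then each $f^{\otimes n}$ is within $\eta$ of some $g^{\otimes n}$ in total variation. Let $\alpha'=\alpha\exp(-\Delta-C\log^3n)$, with $C$ so large that $|\cG||\cD|\alpha'\le\alpha/2$.

For each $(g,\nu)$, choose a residual test of level $\alpha'$ whose power against $\nu*g^{\otimes n}$ is within $\eta$ of the supremum. Let $\phi^*$ be the maximum of these tests and the screening test. It has level $\alpha$. On a component of kind (i), it accepts with probability at most $2\eta+\xi$. On a component of kind (ii), its power is at least that of $\phi$ minus $2(4\eta+\xi)+\eta$. Average over components and rescale $\eta$.
\end{proof}

\subsection*{S5. Proofs of Theorem~\ref{t:lower} and Remark~\ref{r:gauss}}

Both constructions use fixed sets of carriers. We add non-carriers until $n/(pL)^7$ is large and centering changes the law of the data by $o(1)$ in total variation.

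\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $k\to\infty$, and put $q=k^4$, $p=q^{k+1}$ and $L=4\kappa k$. Then $L\sim\kappa\log p/\log\log p$. For $j\le k$, block $j$ consists of $q^j$ columns. The remaining columns form block $k+1$. Every column in block $j$ is the indicator of the same set of $w_j^2$ subjects, where $w_j=q^{2(k+1-j)}$. These sets are disjoint.

Fix $\lambda>0$. For $e\in\{-1,1\}^k$, take a list with $k^2q^{k+1-t}$ effects equal to $e_t\lambda/(k^2w_t)$ for each $t\le k$. Complete it with zeros, and put it in random order. Let $N_{tj}$ count the effects of type $t$ in block $j$. It is hypergeometric with mean at most $k^2q^{j-t}$, with equality for $j\le k$. The coordinate of the genetic shift along the normalized indicator of block $j$ is
\[
\lambda k^{-2}\sum_{t\le k}e_tN_{tj}\,q^{2(t-j)} .
\]
The terms with $j<t$ all vanish, except with probability at most $2k^3/q$. The terms with $j>t$ have total expected absolute value at most $2\lambda k/q$. The diagonal terms satisfy $\sum_t\mathrm{Var}(N_{tt}/k^2)\le1/k$. Hence, uniformly in $e$, the vector of coordinates differs from $(\lambda e,0)$ by $o_P(1)$ in Euclidean norm. In particular $|G\beta|_\infty=o_P(1)$. Up to $o(1)$ in total variation, the problem is to test $N(0,I_k)$ against $N(\lambda e,I_k)$.

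Let $\mathcal I(\lambda)$ be the Kullback--Leibler divergence of $\frac12N(\lambda,1)+\frac12N(-\lambda,1)$ from $N(0,1)$. It is continuous, and $\mathcal I(\lambda)<\lambda^2/2$ by strict convexity. So we can choose $\lambda$ and $c>0$ with
\[
\mathcal I(\lambda)<4\kappa<4\kappa(1+c)<\lambda^2/2 .
\]
The last inequality gives $\Pi(\alpha^{1+c})\to1$ for every $e$. Under the uniform mixture over $e$, the log likelihood ratio is $k\mathcal I(\lambda)+o_P(k)$ by the law of large numbers. Take $\kappa'$ with $\mathcal I(\lambda)<\kappa'<4\kappa$. Every level-$\alpha$ test then has average power at most $\alpha e^{\kappa'k}+o(1)\to0$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{r:gauss}]
Let the $p$ variants be singletons carried by distinct subjects. Let $f$ be the density of $\frac12N(0,\sigma^2)+\frac12N(0,1)$ with $\sigma\le1$, which lies in $\cF(\sigma,K)$ for a fixed $K$. Fix $k$. Draw $k$ effects independently and uniformly from $[1,2]$, and place them on random variants.

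Averaged over the effect sizes, $k$ random carriers have density $\tilde f=f*\mathrm{Unif}[1,2]$. Since $f\ge f_0/2$, the integral $\chi=\int\tilde f^2/f$ is bounded uniformly in $\sigma$. The chi-squared divergence from the null is $E\chi^{N}-1$, where $N$ is the overlap of two independent random $k$-subsets of the variants. It tends to zero as $p\to\infty$, uniformly in $\sigma$. So every level-$\alpha$ test has power at most $\alpha+o(1)$ against some list of effects.

A competitor that knows the list can reject when some carrier's trait is within $\sqrt\sigma$ of a nonzero effect. As $\sigma\to0$, its level is $O(pk\sqrt\sigma)$ and its power is at least $1-2^{-k}-o(1)$. For fixed large $p$, its level therefore falls below $\alpha e^{-\Delta}$ for any $\Delta$ that does not depend on $\sigma$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

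Arias-Castro, E., Cand\`es, E.~J., and Plan, Y. (2011). Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism. \emph{Ann. Statist.}, 39.

Bahadur, R.~R. (1967). An optimal property of the likelihood ratio statistic. \emph{Proc. Fifth Berkeley Symp.}, 1.

Barnett, I., Mukherjee, R., and Lin, X. (2017). The generalized higher criticism for testing SNP-set effects in genetic association studies. \emph{J. Amer. Statist. Assoc.}, 112.

Bollob\'as, B. (1986). \emph{Combinatorics}. Cambridge University Press.

Cai, T.~T. and Wu, Y. (2014). Optimal detection of sparse mixtures against a given null distribution. \emph{IEEE Trans. Inform. Theory}, 60.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32.

Ghosal, S. and van der Vaart, A.~W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.}, 29.

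Greenshtein, E. and Ritov, Y. (2009). Asymptotic efficiency of simple decisions for the compound decision problem. \emph{IMS Lecture Notes Monogr. Ser.}, 57.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.}, 38.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. Preprint.

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Ann. Math. Statist.}, 36.

Inglot, T., Kallenberg, W.~C.~M., and Ledwina, T. (2000). Vanishing shortcoming and asymptotic relative efficiency. \emph{Ann. Statist.}, 28.

Ingster, Y.~I., Tsybakov, A.~B., and Verzelen, N. (2010). Detection boundary in sparse regression. \emph{Electron. J. Stat.}, 4.

Jiang, R. and Wang, T. (2026). Minimax-optimal quantile rank-score test across multiple quantiles. arXiv:2612.09067.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.}, 11.

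Kleitman, D.~J. (1970). On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. \emph{Adv. Math.}, 5.

Lee, S., Wu, M.~C., and Lin, X. (2012). Optimal tests for rare variant effects in sequencing association studies. \emph{Biostatistics}, 13.

Lehmann, E.~L. and Stein, C. (1949). On the theory of some non-parametric hypotheses. \emph{Ann. Math. Statist.}, 20.

Li, B. and Leal, S.~M. (2008). Methods for detecting associations with rare variants for common diseases: application to analysis of sequence data. \emph{Am. J. Hum. Genet.}, 83.

Liu, Y., Chen, S., Li, Z., Morrison, A.~C., Boerwinkle, E., and Lin, X. (2019). ACAT: a fast and powerful p value combination method for rare-variant analysis in sequencing studies. \emph{Am. J. Hum. Genet.}, 104.

Liu, Y., Li, Z., and Lin, X. (2022). A minimax optimal ridge-type set test for global hypothesis with applications in whole genome sequencing association studies. \emph{J. Amer. Statist. Assoc.}, 117.

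Liu, Y., Liu, Z., and Lin, X. (2024). Ensemble methods for testing a global null. \emph{J. R. Stat. Soc. Ser. B}, 86.

Liu, Y. and Wang, T. (2025). A powerful transformation of quantitative responses for biobank-scale association studies. \emph{J. Amer. Statist. Assoc.}, doi:10.1080/01621459.2025.2540083.

Riener, C. (2012). On the degree and half-degree principle for symmetric polynomials. \emph{J. Pure Appl. Algebra}, 216.

Timofte, V. (2003). On the positivity of symmetric polynomial functions. Part I: General results. \emph{J. Math. Anal. Appl.}, 284.

Wu, M.~C., Lee, S., Cai, T., Li, Y., Boehnke, M., and Lin, X. (2011). Rare-variant association testing for sequencing data with the sequence kernel association test. \emph{Am. J. Hum. Genet.}, 89.
\par}

\end{document}
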